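# A SHORT PROOF OF THE SPEED-UP FROM INITIALIZING MULTI-OBJECTIVE EVOLUTIONARY ALGORITHMS WITH SINGLE-OBJECTIVE OPTIMA ON ONEMINMAX AND COCZ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-objective evolutionary algorithm can be started from a population containing an optimum of each objective. A recent work showed that with this initialization, and with uniform crossover and mutation each used with probability $\Omega(1)$, the SEMO and GSEMO solve the OneMinMax and COCZ benchmarks in $O(n^{4/3}\log^{4/3} n)$ function evaluations, in expectation and with probability $1-o(n^{-1})$. Its proof has separate phases for large and small gaps in the Pareto front and uses two Chernoff bounds and a local estimate for binomial probabilities. We give a short, self-contained proof of the full theorem. One counting argument replaces both phases, and it needs only the symmetry and unimodality of the binomial coefficients. Under the same assumptions, our proof also gives the bound $O(N^{4/3}\log^{4/3} n)$ for the NSGA-II with uniform parent selection and population size $N\ge 4(n+1)$.

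## 1 INTRODUCTION

Runtime analyses of multi-objective evolutionary algorithms (MOEAs) usually assume a random initial population. For the mutation-based (G)SEMO on OneMinMax and COCZ, the classic guarantee in this setting is $O(n^2\log n)$ function evaluations (Laumanns et al., 2004; Giel & Lehre, 2010). Anonymous (2027) showed that uniform crossover and an initial population containing the two single-objective optima bring this down to $O(n^{4/3}\log^{4/3} n)$.

The mechanism is easy to describe. Crossover places individuals in unexplored parts of the Pareto front, and mutation spreads out from them. The existing proof is nevertheless long, mainly because a crossover offspring can deviate from its expected position by more than the width of the gap it is meant to hit.

**Our Contribution.** We reprove the main theorem of Anonymous (2027) with unchanged assumptions and conclusions (Theorem 1), without estimating the typical size of this deviation. Consider a target at distance $k$ from the nearer end of the front, and suppose that every point of the front has $\ell$ covered points within distance $R$, where $R\le 2k$. Then $\Omega(\ell^2k/R)$ pairs of parents have their midpoint within $R/2$ of the target. The offspring of such a pair has only $O(k)$ possible positions, and the central ones are the most likely. Hence it lies within $R/4$ of the midpoint with probability $\Omega(R/k)$. In the product of these two estimates, both $k$ and $R$ cancel, so one argument serves all gap sizes and all parts of the front.

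The proof consists of this argument (Lemma 4), a routine bound for mutation (Lemma 3), and a short iteration of the two. It treats both benchmarks at once, and it applies unchanged to the NSGA-II with uniform parent selection and $N\ge4(n+1)$ (Theorem 5).

## 2 PRELIMINARIES

We write $[a..b]$ for the set of integers from $a$ to $b$. An *individual* is a string $x\in\{0,1\}^n$, with $|x|_1$ ones and $|x|_0$ zeros. Asymptotics refer to $n$, which we assume to be sufficiently large.

When maximizing $f=(f_1,f_2)$, an individual $y$ *weakly dominates* $x$ if $f_1(y)\ge f_1(x)$ and $f_2(y)\ge f_2(x)$. It *strictly dominates* $x$ if also $f(y)\ne f(x)$. Two individuals are *incomparable* if neither weakly dominates the other. Individuals that no other individual strictly dominates are *Pareto-optimal*, and their objective values form the *Pareto front*. The *runtime* is the number of function evaluations until the population contains an individual for each value on the front.

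### 2.1 THE ONEMINMAX AND COCZ BENCHMARKS

Writing $x=uv$ with $u$ of length $\lfloor n/2\rfloor$, the benchmarks are
$$\mathrm{OneMinMax}(x)=(|x|_0,\ |x|_1),\qquad \mathrm{COCZ}(x)=(|u|_1+|v|_1,\ |u|_1+|v|_0).$$

Let $m=n$ for OneMinMax and $m=\lceil n/2\rceil$ for COCZ, and call the last $m$ bits *free*. In both problems, an individual is Pareto-optimal exactly if all its non-free bits are ones. The *level* of a Pareto-optimal individual is its number of free ones. The levels $[0..m]$ correspond one-to-one to the values on the front, and the single-objective optima lie on levels $0$ and $m$. A level is *covered* if the population contains an individual on it.

Complementing the free bits exchanges levels $i$ and $m-i$. This is the symmetry we refer to in our proofs.

### 2.2 THE SEMO AND GSEMO

All algorithms in this work create an offspring by the following *variation step*, with parents drawn independently and uniformly from the current population.

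- With probability $p_c$, two parents undergo *uniform crossover*: each bit is copied from one of them, as decided by an independent fair coin.
- Otherwise, one parent is *mutated*. The SEMO flips one uniformly chosen bit. The GSEMO and the NSGA-II flip each bit independently with probability $1/n$.

The SEMO (Laumanns et al., 2004) and the GSEMO (Giel, 2003) maintain a set of pairwise incomparable individuals and create one offspring per iteration. Unless a member of the population strictly dominates it, the offspring enters the population and replaces all members that it weakly dominates.

### 2.3 THE NSGA-II

The NSGA-II (Deb et al., 2002) maintains a multiset of $N$ individuals. In each iteration, it creates $N$ offspring by independent variation steps. Of the resulting $2N$ individuals, it keeps $N$, preferring lower rank, then larger crowding distance, and deciding remaining ties at random.

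Rank one consists of the individuals not strictly dominated by any of the $2N$. Further ranks are obtained by removing these and repeating. To compute crowding distances, each rank is sorted by each objective, with ties in any order. In each sorting, the first and last individual receive $\infty$. Every other one receives the difference between the values of its two neighbors, divided by the range of this objective within the rank. The crowding distance is the sum of the two contributions.

## 3 DISCUSSION OF THE PREVIOUS THEORETICAL WORKS

The runtime analysis of MOEAs started from single-objective optima goes back to Qian et al. (2013). They obtain an $O(n\log n)$ bound for COCZ with a different algorithm, which uses one-point crossover and always takes one of the optima as a parent.

The only earlier proof of Theorem 1 that we know is that of Anonymous (2027, Theorem 3). It grows covered segments of length $\ell$ by mutation and splits the gaps between them by crossover. Its first phase takes parents next to a gap and applies a Chernoff bound. This works down to gap size $\max\{4\ell,\sqrt d\ln n\}$, where $d$ is the distance from the gap's midpoint to the nearer end of the front. Its second phase takes distant parents lying roughly symmetrically around the gap. It combines a local binomial estimate with a case analysis for the number of such parents, and it tracks how $d$ changes when a gap is split. In total, the proof uses eight lemmas and three imported probability estimates. It is written for OneMinMax, with a remark on COCZ, and six more lemmas adapt it to the NSGA-II.

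We take from that work the alternation of mutation and crossover, the value of $\ell$, and the idea that many symmetric pairs of parents can make up for a small success probability. What is new is that we use such pairs on every scale and compare their number with the *range* of the offspring distribution rather than its standard deviation. The threshold $\sqrt d\ln n$ then never arises, and a single number measures the progress on the whole front.

Our remaining arguments are standard. Tail bounds for single points of the front, followed by a union bound and a restart, appear for example in Wietheger & Doerr (2024), who also transfer results between MOEAs by isolating the properties used. Lemma 3 is a variant of Lemma 5 of Anonymous (2027), which we prove by the multiplicative drift argument (Doerr et al., 2012; Doerr & Goldberg, 2013). Lemma 6 is essentially due to Zheng & Doerr (2023). We prove both in the appendix, so no result of these works is assumed.

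## 4 RUNTIME OF SEMO AND GSEMO

This section proves the following result.

**Theorem 1.** *Let the SEMO or GSEMO with uniform crossover optimize OneMinMax or COCZ, where $p_c$ and $1-p_c$ are $\Omega(1)$. Let the initial population be any set of pairwise incomparable individuals that includes an optimum of each objective. Then the runtime is $O(n^{4/3}\log^{4/3}n)$, in expectation and with probability $1-O(n^{-2}\log n)=1-o(n^{-1})$.*

We put $M=n+1$ and divide the run into *rounds* of $M$ consecutive offspring. The proof uses only $M\ge n$ and the following two properties.

**(P1)** Levels $0$ and $m$ are covered initially, covered levels stay covered, and the level of a Pareto-optimal offspring is covered by the end of its round.

**(P2)** Each offspring is created by a variation step from a population of size at most $M$.

The (G)SEMO satisfies (P1) because it always accepts a Pareto-optimal individual and replaces it only by one of equal objective value. It satisfies (P2) because incomparable individuals have different $f_1$-values, all in $[0..n]$.

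Our estimates for a single offspring depend only on which levels are covered, not on the individuals covering them. By (P1), they remain valid for all later offspring, conditional on any history. Thus, if such an estimate gives a success probability of at least $p$, then
$$\Pr[\text{no success in } t \text{ rounds}]\le(1-p)^{tM}\le e^{-ptM}.\tag{1}$$

We measure progress as follows.

**Definition 2 (Covering Radius).** *The* radius *of a population is the smallest integer $r$ such that every level is within distance $r$ of a covered level.*

By (P1), the radius is at most $m/2$ and never increases. We fix
$$\ell=\big\lceil (M\ln n)^{1/3}\big\rceil,\qquad q=1-\exp\Big(-\frac{1-p_c}{8e}\Big),\qquad \tau=\Big\lceil\frac{48\,\ell}{\min\{p_c,q\}}\Big\rceil .$$
Then $\tau=O(\ell)$, and $\ell\ge\ln n$ since $M\ge n\ge\ln^2 n$. We show that every $2\tau$ rounds shrink the radius by a constant factor until it is at most $4\ell$, after which mutation completes the front.

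### 4.1 MUTATION

As long as a constant fraction of the bits can be flipped in the desired direction, mutation advances by one level per round with constant probability. This gives the following lemma, proven in Appendix A.1.

**Lemma 3 (Mutation).** *Let level $i$ be covered at the start of a round. Let $j$ be a level with $|i-j|\le8\ell$ such that $i\le j\le \frac34m$ or $\frac14m\le j\le i$. Then $j$ is covered $\tau$ rounds later with probability at least $1-n^{-3}$.*

### 4.2 CROSSOVER

The next lemma is the core of the proof.

**Lemma 4 (Crossover).** *Let $R\ge2$ be an integer. Suppose that at the start of a round, every level has at least $\ell$ covered levels at distance less than $R$. Let $k$ be any level. Then $\tau$ rounds later, with probability at least $1-n^{-3}$, some level within distance $\frac34R$ of $k$ is covered.*

*Proof.* By symmetry, let $k\le m/2$. If $2k<R$, then level $0$ is already close enough. So let $2k\ge R$, and put $W=2k+R\ge 2R$. Call an ordered pair $(i,j)$ of currently covered levels *good* if $|i+j-2k|<R$.

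*There are at least $\ell^2W/(4R)$ good pairs.* Consider the open intervals of radius $R$ around $0,2R,4R,\dots$. They are disjoint, and the first $\lfloor W/(2R)\rfloor\ge W/(4R)$ of them have right endpoint at most $W-R=2k\le m$. Each of these is centered at a level and so contains at least $\ell$ covered levels. Hence there are at least $\ell W/(4R)$ covered levels $i\in[0..2k]$. For each of them, $2k-i$ is a level, and the at least $\ell$ covered levels $j$ at distance less than $R$ from it give good pairs $(i,j)$.

*Each good pair succeeds with probability at least $R/(4W)$.* Take any parents on levels $i$ and $j$, and let them differ in $H$ positions. They share $(i+j-H)/2$ free ones, so $H\le i+j<W$. Their crossover offspring is Pareto-optimal and has level
$$\frac{i+j}{2}+\Big(X-\frac H2\Big),\qquad X\sim\mathrm{Bin}\big(H,\tfrac12\big).$$
Since $|\frac{i+j}2-k|<\frac R2$, this level is within $\frac34R$ of $k$ whenever $X$ lies in $I=[\frac H2-\frac R4,\frac H2+\frac R4]$. If $I\supseteq[0,H]$, this is certain. Otherwise $I\subseteq[0,H]$, and $I$ contains at least $\lfloor R/2\rfloor\ge R/4$ of the $H+1\le W$ possible values of $X$. These are the most likely values, because $\binom Hh$ decreases as $|h-\frac H2|$ grows. In both cases, $\Pr[X\in I]\ge R/(4W)$.

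By (P2), a variation step crosses parents on a given ordered pair of covered levels with probability at least $p_c/M^2$. These events are disjoint for different pairs. Thus each offspring lies on a level within $\frac34R$ of $k$ with probability at least
$$\frac{\ell^2W}{4R}\cdot\frac{p_c}{M^2}\cdot\frac{R}{4W}=\frac{p_c\ell^2}{16M^2}.$$
By (1), the probability that no offspring does so within $\tau$ rounds is at most $\exp(-p_c\ell^2\tau/(16M))\le\exp(-3\ell^3/M)\le n^{-3}$. □

### 4.3 FINAL PROOF

*Proof of Theorem 1.* Let $\varepsilon=(n+1)n^{-3}$. This is the failure probability obtained from Lemma 3 or 4 by a union bound over all target levels.

Suppose that a round starts with radius $r>4\ell$. Then $\ell<m/8$. Assign to each covered level $i$ the block $[i..i+\ell-1]$ if $i\le m/2$, and $[i-\ell+1..i]$ otherwise. By Lemma 3, all these blocks are covered after $\tau$ rounds, except with probability at most $\varepsilon$. Every level then has $\ell$ covered levels at distance less than $R=r+\ell$. By Lemma 4, after $\tau$ more rounds and again except with probability at most $\varepsilon$, the radius is at most
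$$\tfrac34(r+\ell)\le\tfrac{15}{16}\,r.$$
Let $K=\lceil16\ln n\rceil$. Since $(\frac{15}{16})^Kn\le1$, the radius is at most $4\ell$ after $2K\tau$ rounds, except with probability at most $2K\varepsilon$.

Once the radius is at most $4\ell$, each level $k\le m/2$ has a covered level in $[k-8\ell..k]$. Indeed, we can take level $0$ if $k<4\ell$, and otherwise a covered level closest to $k-4\ell$. Symmetrically, each level $k>m/2$ has a covered level in $[k..k+8\ell]$. By Lemma 3, all levels are covered after $\tau$ more rounds, except with probability at most $\varepsilon$.

Altogether, the front is covered after
$$t=(2K+1)\tau=O(M^{1/3}\log^{4/3}n)$$
rounds, except with probability at most $(2K+1)\varepsilon=O(n^{-2}\log n)$. By (P1), the same argument applies anew after any failed period of $t$ rounds. The expected number of rounds is therefore at most $t/(1-(2K+1)\varepsilon)=O(t)$. The initialization and each round cost at most $M$ evaluations, so the runtime is $O(M^{4/3}\log^{4/3}n)$, in expectation and with the stated probability. With $M=n+1$, this is the claim. □

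## 5 RUNTIME OF NSGA-II

The same proof yields the second main result of Anonymous (2027, Theorem 9).

**Theorem 5.** *Let the NSGA-II of Section 2.3 with population size $N\ge4(n+1)$ optimize OneMinMax or COCZ, where $p_c$ and $1-p_c$ are $\Omega(1)$. Let the initial population include an optimum of each objective. Then the front is covered after $O(N^{1/3}\log^{4/3}n)$ iterations, that is, $O(N^{4/3}\log^{4/3}n)$ function evaluations, in expectation and with probability $1-O(n^{-2}\log n)$.*

The original statement also assumes $N=\Theta(n^{3\delta})$ for some $\delta\in(0,1)$, and larger populations are handled there by a separate $O(Nn)$ bound. Our argument needs no such distinction. We only have to check that selection loses no level, which we do in Appendix A.2.

**Lemma 6 (Survival).** *In the setting of Theorem 5, if a parent or an offspring of some iteration lies on level $i$, then the next population covers $i$.*

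*Proof of Theorem 5.* Let $M=N$, so that a round is one iteration. Then (P2) holds by definition and (P1) by Lemma 6. Hence Section 4 applies and gives the claimed bounds. □

## 6 CONCLUSION

We gave one short proof of the known runtime guarantees for the SEMO, GSEMO, and NSGA-II with uniform crossover on OneMinMax and COCZ, started from the single-objective optima. The proof also shows where the exponent comes from. On every scale, shrinking the radius takes $O(\ell)$ rounds of mutation and $O(M\log(n)/\ell^2)$ rounds of crossover, and these bounds balance when $\ell^3$ is of order $M\log n$.

We do not improve the order of the runtime guarantees, and we prove no lower bound. The binomial estimate in Lemma 4 is wasteful when $k$ is much larger than $R$. Whether this slack can be used to remove the logarithmic factors is a question we leave open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

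## A APPENDIX

### A.1 MATERIAL FOR SECTION 4

*Proof of Lemma 3.* By symmetry, let $i\le j\le\frac34m$. Let $h_t$ be the highest covered level in $[i..j]$ after $t$ rounds. If $h_t<j$, then an individual on level $h_t$ has at least $m/4\ge n/8$ free zeros. Both mutation operators flip a given bit and no other with probability at least $1/(en)$. By (P2), each offspring of the next round thus lies on level $h_t+1$ with probability at least $(1-p_c)/(8eM)$. By (1), we have $h_{t+1}>h_t$ with probability at least $q$.

The quantity $Y_t=2^{j-h_t}-1$ never increases, and it is at least halved whenever $h_t$ increases. Hence $\mathrm E[Y_{t+1}]\le(1-q/2)\,\mathrm E[Y_t]$. By Markov's inequality and $\ell\ge\ln n$,
$$\Pr[h_\tau<j]=\Pr[Y_\tau\ge1]\le2^{8\ell}e^{-q\tau/2}\le 2^{8\ell}e^{-24\ell}\le n^{-3}.\qquad\square$$

### A.2 MATERIAL FOR SECTION 5

We follow the proof of Zheng & Doerr (2023, Lemma 1) for OneMinMax, phrased so that it also covers COCZ.

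*Proof of Lemma 6.* Let $L$ be the first rank of the combined parents and offspring. It contains all Pareto-optimal individuals among them. By induction over the iterations, these include both single-objective optima, so both objectives have positive range in $L$. If $|L|\le N$, all of $L$ survives. Otherwise, the $N$ members of $L$ with the largest crowding distance survive.

Two members of $L$ that agree in one objective agree in both, as otherwise one would strictly dominate the other. So $L$ splits into at most $n+1$ classes of equal objective value, and each class is contiguous in both sortings. In each sorting, only the first and last member of a class can receive a positive contribution. Hence at most $4(n+1)\le N$ members of $L$ have positive crowding distance, and all of these survive.

Every class has such a member: its first member in a sorting is either at an end of the list or has a predecessor of strictly smaller value. In particular, an individual on level $i$ survives. □
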